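# A short proof of a stationarity theorem for the KKT system of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Xiao studied the minimization of the Fischer–Burmeister merit function for the KKT system of a variational inequality, subject to primal and dual feasibility. They proved that a stationary point is a KKT point if the Jacobian of the Lagrangian mapping there is positive semidefinite on the whole space and positive definite on a certain cone. We give a short, self-contained proof under the same assumptions. It consists of one scalar equation and a sign check on its terms, and uses only ordinary derivatives.

*Key words:* Variational inequality problem, KKT system, Fischer–Burmeister function, stationary point.

*Mathematics Subject Classification:* 90C33, 90C30.

## 1. Introduction

Let $U\subseteq R^n$ be open, let $F:U\to R^n$ be of class $C^1$, and let $h:U\to R^p$ and $g:U\to R^m$ be of class $C^2$. The variational inequality problem VIP(X,F) on the set $X:=\{x\in U\mid h(x)=0,\ g(x)\le 0\}$ asks for a point $x^*\in X$ with

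$$F(x^*)^T(x-x^*)\ge 0\quad\text{for all }x\in X. \tag{1.1}$$

Write $w=(x,y,z)\in U\times R^p\times R^m$ and $L(w):=F(x)+\nabla h(x)y+\nabla g(x)z$. A KKT point of VIP(X,F) is a solution of

$$L(w)=0,\quad h(x)=0,\quad g(x)\le 0,\quad z\ge 0,\quad g_i(x)z_i=0\ \ (i=1,\dots,m). \tag{1.2}$$

The Fischer–Burmeister function [3] and its halved square are

$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \psi(a,b):=\tfrac12\phi(a,b)^2 .$$

Since $\phi(a,b)=0$ exactly when $a,b\ge0$ and $ab=0$, the KKT points are the zeros of the merit function

$$\Psi(w):=\tfrac12\|L(w)\|^2+\tfrac12\|h(x)\|^2+\sum_{i=1}^m\psi(-g_i(x),z_i). \tag{1.3}$$

A descent method applied to $\Psi$ can be expected to find only stationary points, so one wants conditions under which these solve (1.2). Facchinei, Fischer and Kanzow [1, Theorem 4.3] gave such conditions for unconstrained minimization. Facchinei, Fischer, Kanzow and Peng [2, Theorem 3.1] treated minimization subject to $z\ge0$. To allow for mappings $F$ that are defined or monotone only near $X$, Tong and Xiao [6] considered

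$$\min\ \Psi(w)\quad\text{s.t.}\quad w\in\Omega:=\{(x,y,z)\mid x\in X,\ z\ge0\}. \tag{1.4}$$

Their main theorem [6, Theorem 2.1] says that a stationary point of (1.4) solves (1.2) if $\nabla_xL$ is positive semidefinite there and positive definite on a certain cone. Their proof, the only one we know of, starts from a description of a Clarke generalized Jacobian obtained in [1]. It then transforms the stationarity system in several stages, using index sets determined by two families of multipliers.

We prove the same theorem by asking, for each $i$, only whether $g_i(x)z_i$ vanishes. If it does, the $i$th term of the sum in (1.3) has zero gradient. If it does not, the constraints $g_i(x)\le0$ and $z_i\ge0$ are both inactive. Thus each index enters the stationarity conditions through $\psi$ or through the constraints, but never through both, and the sign of its contribution can be read off at once.

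Two ingredients come from earlier work. Multiplying the first stationarity equation by $L(w)^T$ is taken from [6], which follows the line of [1] and [2]. Exploiting the sign of the product of the two partial derivatives of $\psi$ goes back at least to Geiger and Kanzow [5]. Our contribution is the termwise argument, which replaces the remaining steps of the proof in [6].

Section 2 contains the proof and a corollary for monotone problems on boxes and balls. Section 3 gives two examples concerning the assumptions, and Section 4 concludes.

Our notation is that of [6]. The symbol $\nabla$ denotes the transposed Jacobian, so the columns of $\nabla g(x)$ are the gradients $\nabla g_i(x)$. The norm is Euclidean. A square matrix $A$, not necessarily symmetric, is positive semidefinite if $v^TAv\ge0$ for all $v$. It is positive definite on a cone if $v^TAv>0$ for every nonzero $v$ in that cone.

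## 2. Stationarity Conditions

In this section we prove the theorem of Tong and Xiao. We need only the following elementary property of $\psi$.

**Lemma 2.1** *Let $a,b\ge0$. Then $\psi$ is differentiable at $(a,b)$. Both partial derivatives are zero if $ab=0$, and both are positive if $ab>0$.*

*Proof.* If $ab=0$, the Lipschitz function $\phi$ vanishes at $(a,b)$, so $\psi((a,b)+d)=O(\|d\|^2)$. If $ab>0$, then $\phi$ is smooth near $(a,b)$ and $\nabla\psi=\phi\nabla\phi$. Here $\phi(a,b)$ is negative, and so are its partial derivatives $a/\sqrt{a^2+b^2}-1$ and $b/\sqrt{a^2+b^2}-1$. $\square$

In particular, $\Psi$ is differentiable at every point of $\Omega$. As in [6, (2.3)], a triple $(w,\nu,\mu)\in\Omega\times R^p\times R^m$ is called a *stationary point* of (1.4) if

$$\nabla_x\Psi(w)+\nabla h(x)\nu+\nabla g(x)\mu=0,\qquad \nabla_y\Psi(w)=0, \tag{2.1}$$

and, for every $i$,

$$(\nabla_z\Psi(w))_i\ge0,\qquad z_i(\nabla_z\Psi(w))_i=0,\qquad \mu_i\ge0,\qquad g_i(x)\mu_i=0. \tag{2.2}$$

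**Theorem 2.1** (Tong and Xiao [6]) *Let $(w,\nu,\mu)$ be a stationary point of (1.4). Suppose that*

(a) *$\nabla_xL(w)$ is positive semidefinite on $R^n$;*

(b) *$\nabla_xL(w)$ is positive definite on the cone $\mathcal C(w,\mu)$ of all $v\in R^n$ satisfying*

$$\nabla h(x)^Tv=0,\quad \nabla g_i(x)^Tv=0\ \text{ if }z_i>0,\quad \nabla g_i(x)^Tv\ge0\ \text{ if }z_i=0,\quad \sum_{i:\,z_i=0}\mu_i\nabla g_i(x)^Tv=0 .$$

*Then $w$ solves the KKT system (1.2).*

*Proof.* Put $v:=L(w)$, $A:=\nabla_xL(w)$, $u:=\nabla g(x)^Tv$ and $(\alpha_i,\beta_i):=\nabla\psi(-g_i(x),z_i)$. Since $h(x)=0$, the chain rule gives

$$\nabla_x\Psi=Av-\nabla g(x)\alpha,\qquad \nabla_y\Psi=\nabla h(x)^Tv,\qquad \nabla_z\Psi=u+\beta .$$

By (2.1) we have $\nabla h(x)^Tv=0$, so multiplying the first equation of (2.1) by $v^T$ yields

$$v^TAv+\sum_{i=1}^m u_i(\mu_i-\alpha_i)=0. \tag{2.3}$$

Apply Lemma 2.1 and (2.2) to the $i$th summand.

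(i) If $g_i(x)z_i\ne0$, then $\mu_i=0$ and $u_i=-\beta_i$. The summand is $\alpha_i\beta_i>0$.

(ii) If $g_i(x)z_i=0$, then $\alpha_i=\beta_i=0$. Hence $u_i\ge0$ and $z_iu_i=0$. The summand is $u_i\mu_i\ge0$.

By (a), all terms of (2.3) are nonnegative, so all are zero. Thus (i) never occurs, and for every $i$ we have

$$g_i(x)z_i=0,\qquad u_i\ge0,\qquad z_iu_i=0,\qquad u_i\mu_i=0 .$$

The last three relations and $\nabla h(x)^Tv=0$ show that $v\in\mathcal C(w,\mu)$. Since $v^TAv=0$, assumption (b) gives $L(w)=v=0$. As $w\in\Omega$, all conditions in (1.2) hold. $\square$

**Remark 2.1** Summing the values in (i) and (ii) recovers the identity [6, (2.12)]. In [6], the indices are first divided according to whether $z_i=0$. This places the harmless indices with $g_i(x)=0<z_i$ in the same class as those that violate complementarity. Two sums must then be rewritten separately, and a second division, according to $\mu_i$, is needed to remove a cross term [6, (2.9)–(2.11)]. A further argument deduces complementarity from a weighted sum whose weights may vanish [6, (2.14)].

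In the proof above there is no cross term, and complementarity follows from the strict inequality in (i). The generalized Jacobian of [6, Lemma 2.1] is not needed either, because $\phi$ is differentiated only where it is smooth.

**Remark 2.2** The proof uses $\psi$ only through Lemma 2.1. Hence Theorem 2.1 remains true if $\psi$ in (1.3) is replaced by any function with the properties stated in that lemma, for example $\psi(a,b)=a^2b^2$.

We next recover [6, Corollary 2.1]. For a box, the definiteness assumption made there can be omitted. A result of the same kind for bounded polytopes, with a different merit function, is due to Friedlander, Martínez and Santos [4].

**Corollary 2.1** *Let $F$ be monotone on $X$, let there be no equality constraints, and let $(w,\mu)$ be a stationary point of (1.4). Suppose that one of the following holds:*

(i) *$X$ is the box in $R^n$ described by $g(x)=(\ell-x,\ x-c)$, where $\ell<c$ componentwise;*

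(ii) *$X$ is the ball in $R^n$ described by $g(x)=\|x\|^2-r^2$, where $r>0$, and $\nabla F(x)$ is positive definite on $\mathcal C(w,\mu)$.*

*Then $x$ solves VIP(X,F).*

*Proof.* By monotonicity, $\nabla F$ is positive semidefinite in the interior of $X$, and hence on $X$ by continuity.

For the box, $\nabla_xL(w)=\nabla F(x)$, so (a) holds. Every $v\in\mathcal C(w,\mu)$ satisfies $\nabla g(x)^Tv=(-v,v)\ge0$, so the cone is $\{0\}$ and (b) holds. For the ball, $\nabla_xL(w)=\nabla F(x)+2zI$ with $z\ge0$, so again (a) and (b) hold.

In either case $w$ solves (1.2) by Theorem 2.1. Since each $g_i$ is convex, every $x'\in X$ satisfies

$$F(x)^T(x'-x)=-\sum_i z_i\nabla g_i(x)^T(x'-x)\ge\sum_i z_i\bigl(g_i(x)-g_i(x')\bigr)\ge0 . \qquad\square$$

## 3. Examples

In this section we show that neither assumption of Theorem 2.1 can simply be deleted. Both examples have $n=m=1$ and $p=0$, and we keep the notation of the proof of that theorem.

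**Example 1** Let $F(x)=52-2x$ and $g(x)=-x$, and take $(x,z,\mu)=(15,20,0)$. Then $v=2$, $A=-2$, $\phi(15,20)=-10$ and $(\alpha,\beta)=(4,2)$. Hence

$$\nabla_x\Psi=Av+\alpha=0,\qquad \nabla_z\Psi=-v+\beta=0,$$

and the point is stationary. Since $z>0$, the cone $\mathcal C(w,\mu)$ is $\{0\}$, so (b) holds. However, $g(x)z\ne0$, so $w$ is not a KKT point. Thus (a) cannot be deleted.

**Example 2** Let $F(x)=1$ and $g(x)=x^2-1$, and take $(x,z,\mu)=(0,0,0)$. Then $A=0$, $\nabla g(x)=0$ and $\alpha=\beta=0$. Hence $\nabla\Psi=0$, the point is stationary, and (a) holds. However, $L(w)=1$, and $x=0$ does not solve VIP(X,F). Thus (b) cannot be deleted, nor can the definiteness assumption in Corollary 2.1(ii).

## 4. Conclusion

We have reproved the main theorem of [6] under its original assumptions (a) and (b). At a stationary point of (1.4), each inequality constraint contributes a nonnegative term to the scalar equation (2.3), and this term is positive whenever complementarity fails. Assumption (a) then yields complementarity, and assumption (b) yields $L(w)=0$. The convergence analysis of the projection algorithm in [6] is a separate matter and has not been considered here.
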